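# A short proof of the $d$-th order failure risk bound for Gaussian chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory design under uncertainty needs upper bounds on the probability that at least one of $d$ Gaussian constraints is violated. Caleb, Armellin and Lizy-Destrez introduced such a bound, the $d$-th order estimate. However, their proof relies on a $d$-dimensional construction of sliced balls and on the volume formula for hyperspherical sectors. This work replaces both with one scalar inequality and one change of variables in the plane. The proof is self-contained and also covers singular covariance matrices. The two transcription theorems and the conservatism hierarchy of the same authors follow in a few lines. A sign and an incomplete beta argument in the printed formula are corrected, and both corrections are shown to be needed.

**Keywords:** Joint chance constraints · Gaussian failure risk · Boole's inequality · Beta distribution

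## 1 Introduction

A spacecraft whose state is imperfectly known can meet its constraints only with some probability. After linearisation, the constraint values form a Gaussian vector, and the designer must certify that its components are unlikely to be positive. A single constraint is handled exactly by a Gaussian quantile [2]. For several constraints, the classical remedies are to share the risk through Boole's inequality or to fit a confidence ellipsoid inside the admissible set [3, 4].

Caleb et al. [1] state four theorems on this problem: two deterministic sufficient conditions, called transcriptions, a $d$-th order risk estimate, and a ranking of the three. We take the estimate, their Theorem 3, as the main theorem, since it implies the others.

To our knowledge, theirs is the only proof in print. A second can be assembled from the sphere bound of coding theory [6–9]. Both measure parts of $d$-dimensional balls or spheres, although each incomplete beta term in the estimate concerns only one constraint and one radius.

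In this work, each constraint is treated through two scalar variables: the length of the noise, and the cosine of its angle with the constraint normal. One inequality between them reduces the theorem to a textbook property of two chi-squared variables, which we also prove. The splitting by radius and the use of Boole's inequality are retained from [1] and [6–9]. Our contribution is to remove the geometric construction around them.

Section 2 fixes the notation and describes the two earlier arguments. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Background

Let $\boldsymbol y\sim\mathcal N(\bar{\boldsymbol y},\boldsymbol\Sigma)$ take values in $\mathbb R^d$, with $d\ge1$. The covariance may be singular, provided that every $\sigma_j=\sqrt{\Sigma_{jj}}$ is positive. With $\preceq$ denoting componentwise inequality, the failure risk and the standardised margins are
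$$
\beta_{\mathrm R}=1-\mathbb P(\boldsymbol y\preceq\boldsymbol 0),\qquad r_j=-\bar y_j/\sigma_j .
$$
Relabelling the constraints does not change $\beta_{\mathrm R}$. We therefore assume that $r_1\le\dots\le r_d$, and we set $r_0=0$. These ordered margins are written $\tilde r_j$ in [1].

Let $\rho$ be the square root of the largest eigenvalue of $\boldsymbol\Sigma$. For $r\ge0$, let $\Psi_d(r)=\mathbb P(\chi^2_d>r^2)$, which decreases continuously and strictly from $1$ to $0$. The regularised incomplete beta function is
$$
I(a,b;x)=\frac{\int_0^x t^{a-1}(1-t)^{b-1}\,dt}{\int_0^1 t^{a-1}(1-t)^{b-1}\,dt}.
$$
For $d\ge2$ and $c\in[0,1]$, we abbreviate
$$
p_d(c)=\tfrac12\, I\!\left(\tfrac{d-1}{2},\tfrac12;\,1-c^2\right).
$$

### 2.1 The sector construction

Caleb et al. [1] invert a Cholesky factor of $\boldsymbol\Sigma$ and identify $r_j$ with the distance from the origin to a hyperplane. From the ball of radius $r_i$, they remove one sector of angle $\theta_{i,j}=\arccos(r_j/r_i)$ for each $j<i$. The union of these sliced balls is then rewritten as a disjoint union of sliced shells.

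To measure the pieces, they import the sector volume formula of Li [5], convert volumes into Gaussian probabilities, and subtract nested sectors. The argument needs a positive definite covariance and treats $d=1$ separately.

### 2.2 The sphere bound

Kasami et al. [6] and Herzberg and Poltyrev [7] bound the probability that Gaussian noise leaves a polyhedral decoding region. Ma et al. [8] and Zhuang et al. [9, Eqs. (22)–(24)] give a form of this bound which, in our notation, reads
$$
\beta_{\mathrm R}\le\mathbb E\,\min\Big[1,\sum_{j:\,r_j<R}p_d(r_j/R)\Big],\qquad R=\sqrt{\chi^2_d}.
$$
They condition on each sphere, apply the area formula for a spherical cap, and integrate over the radius.

The integrand is non-decreasing in $R$. Rounding $R$ up to the next margin, and bounding the integrand by $1$ beyond $r_d$, therefore gives the $d$-th order estimate. Neither this bound nor any result of [1] is used below.

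## 3 Risk estimation and transcription methods

### 3.1 Risk estimation

The only computation required is the following classical one. It is the beta–gamma relation for two chi-squared variables [10, Chapter 25], and a scalar form of the spheric-radial decomposition used in stochastic programming [11].

**Proposition 1 (Length and cosine).** *Let $d\ge2$, let $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\mathbb I_d)$, and let $\boldsymbol a$ be a unit vector. For $c\in[0,1]$, the event $\{\boldsymbol a^{\mathrm T}\boldsymbol z/\|\boldsymbol z\|>c\}$ is independent of $\|\boldsymbol z\|$ and has probability $p_d(c)$.*

**Theorem 1 ($d$-th order risk bound; Theorem 3 of [1]).** *If $\bar{\boldsymbol y}\preceq\boldsymbol 0$, then*
$$
\beta_{\mathrm R}\le\beta_{\mathrm T,d}:=1-\sum_{i=1}^d\big[\Psi_d(r_{i-1})-\Psi_d(r_i)\big]\max\Big[0,\;1-\sum_{j=1}^{i-1}p_d\Big(\frac{r_j}{r_i}\Big)\Big],\tag{1}
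$$
*where terms with $r_{i-1}=r_i$ are taken to be zero.*

*Proof.* This and the other results of this section are proved in the Appendix.

**Remark 1.** Eq. (1) differs in two places from the formula printed in [1].

- **The sign.** The printed statement has $\Psi_d(r_i)-\Psi_d(r_{i-1})$, which is non-positive. Read literally, the estimate is at least $1$ and holds trivially. Eq. (1) uses the sign in the last display of the proof of that theorem.
- **The argument of $I$.** With $c=r_j/r_i$, this is printed as $c$ in the statement and as $\sqrt{1-c}$ in the proof. Once the sign is corrected, both versions are false, as shown in Section 4.2. For the sectors used in [1], Li's formula gives $\sin^2\theta_{i,j}=1-c^2$.

Eq. (1) is thus exactly the bound that the construction of [1] produces.

Table 1 shows which steps of the earlier arguments are no longer needed.

**Table 1.** Three routes to Eq. (1). Each also uses Boole's inequality.

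| Task | Sector construction | Sphere bound | This work |
|---|---|---|---|
| Locate the failures | Invert a factor of $\boldsymbol\Sigma$, compute hyperplane distances, cut sectors from $d$ balls | Intersect every sphere with the half-spaces | The inequality (A.2) |
| Measure them | Sector volume formula, conversion to probability, difference of sectors | Conditional law on a sphere, cap area formula | The planar density (A.1) |
| Reach the finite sum | Rearrange sliced balls into disjoint sliced shells | Integrate over the radius, then discretise by monotonicity | Add disjoint events |

### 3.2 Conservatism hierarchy and transcriptions

For $\bar{\boldsymbol y}\preceq\boldsymbol 0$, the first-order and spectral radius estimates of [1] are
$$
\beta_{\mathrm T,1}=\Psi_d(r_1),\qquad \beta_{\mathrm T,\rho}=\Psi_d\big(\min_j(-\bar y_j)/\rho\big).
$$
When $0<\beta_{\mathrm R}<1$, as is the case whenever $\boldsymbol\Sigma$ is positive definite, the conservatism of an estimate $b$ is defined in [1] as
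$$
\gamma(b)=\frac{b}{\beta_{\mathrm R}}\sqrt{\frac{1-\beta_{\mathrm R}^2}{1-b^2}}.
$$
We set $\gamma(1)=+\infty$ and write $\gamma_d$, $\gamma_1$ and $\gamma_\rho$ for its values at the three estimates.

**Theorem 2 (Hierarchy; Theorem 4 of [1]).** *If $\bar{\boldsymbol y}\preceq\boldsymbol 0$, then*
$$
\beta_{\mathrm R}\le\beta_{\mathrm T,d}\le\beta_{\mathrm T,1}\le\beta_{\mathrm T,\rho}.
$$
*Hence $1\le\gamma_d\le\gamma_1\le\gamma_\rho$ whenever $\gamma$ is defined. The three estimates coincide if $d=1$.*

**Theorem 3 (Transcriptions; Theorems 1 and 2 of [1]).** *Let $0<\beta<1$. Each of the following conditions implies $\mathbb P(\boldsymbol y\preceq\boldsymbol 0)\ge1-\beta$:*

*(a) $\bar y_j+\Psi_d^{-1}(\beta)\,\rho\le0$ for all $j$;*

*(b) $\bar y_j+\Psi_d^{-1}(\beta)\,\sigma_j\le0$ for all $j$.*

**Remark 2.** Condition (b) says that the confidence ellipsoid of $\boldsymbol y$ lies in the admissible set. It is an instance of the ellipsoidal approach of van Hessem et al. [3].

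## 4 Numerical application

The examples in this section can be checked by hand and play no part in the proofs. We write $\Phi_G$ for the standard Gaussian distribution function.

### 4.1 A two-dimensional constraint

For $d=2$, we have $\Psi_2(r)=e^{-r^2/2}$ and $p_2(c)=\arccos(c)/\pi$. Take $\bar{\boldsymbol y}=(-2,-8)$ and $\boldsymbol\Sigma=\operatorname{diag}(1,4)$, so that $(r_1,r_2)=(2,4)$ and $\rho=2$. Table 2 displays the ordering of Theorem 2.

**Table 2.** The exact risk and its three estimates.

| Quantity | Closed form | Value [%] | $\gamma$ |
|---|---|---|---|
| $\beta_{\mathrm R}$ | $1-\Phi_G(2)\Phi_G(4)$ | 2.28 | 1 |
| $\beta_{\mathrm T,d}$ | $(e^{-2}+2e^{-8})/3$ | 4.53 | 1.99 |
| $\beta_{\mathrm T,1}$ | $e^{-2}$ | 13.5 | 5.99 |
| $\beta_{\mathrm T,\rho}$ | $e^{-1/2}$ | 60.7 | 33.5 |

### 4.2 The argument of the incomplete beta function

Take $\boldsymbol\Sigma=\mathbb I_d$, $r_1=1$ and $r_2=\dots=r_d=L>1$, and put $c=1/L$. The first constraint alone gives $\beta_{\mathrm R}\ge1-\Phi_G(1)>0.15$. If the argument $1-c^2$ is replaced by $x$, the right-hand side of Eq. (1) is at most
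$$
\Psi_d(L)+\tfrac12 I\!\left(\tfrac{d-1}{2},\tfrac12;x\right).\tag{2}
$$

For $x=c$, choose $d=2$ and $L=9$. Expression (2) equals $e^{-81/2}+\arcsin(1/3)/\pi$, which is below $0.11$.

For $x=\sqrt{1-c}$, let $T$ have the beta law with parameters $\frac{d-1}{2}$ and $\frac12$, so that $\mathbb E(1-T)=1/d$. Since $x\le1-1/(2L)$, Markov's inequality gives $\mathbb P(T\le x)\le2L/d$. It also gives $\Psi_d(L)\le d/L^2$. With $d=8000$ and $L=400$, expression (2) is therefore at most $d/L^2+L/d=0.1$.

Both printed arguments can thus underestimate the risk, and an implementation should use $1-(r_j/r_i)^2$.

## 5 Conclusion

This work derives the $d$-th order risk bound of Caleb et al. from one observation: noise of length at most $r_i$ can violate constraint $j$ only if its cosine with the constraint normal exceeds $r_j/r_i$. That cosine is independent of the length, and its law comes from a planar substitution. No sector, volume formula, surface measure or matrix inverse is required. The bound, the hierarchy and both transcriptions hold in every dimension, for any covariance with a positive diagonal.

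## A Appendix

**Proof of Proposition 1.** The law of $\boldsymbol z$ is rotation invariant, so we may assume that $\boldsymbol a^{\mathrm T}\boldsymbol z=z_1$. The sign of $z_1$ and the chi-squared variables $V=z_2^2+\dots+z_d^2$ and $W=z_1^2$ are mutually independent. The density of $(V,W)$ is proportional to $v^{(d-3)/2}w^{-1/2}e^{-(v+w)/2}$.

Put $S=V+W=\|\boldsymbol z\|^2$ and $T=V/S=1-z_1^2/\|\boldsymbol z\|^2$. The substitution $(v,w)=(st,\,s(1-t))$ has absolute Jacobian $s$, so the density of $(S,T)$ is proportional to
$$
s^{d/2-1}e^{-s/2}\;\cdot\;t^{(d-3)/2}(1-t)^{-1/2},\qquad s>0,\quad 0<t<1.\tag{A.1}
$$
Hence $S$, $T$ and the sign of $z_1$ are mutually independent, and $T$ has distribution function $I(\frac{d-1}2,\frac12;\cdot)$. The event in question is $\{z_1>0\}\cap\{T<1-c^2\}$, which gives both claims. ∎

**Proof of Theorem 1.** Write $\boldsymbol y=\bar{\boldsymbol y}+\boldsymbol\Sigma^{1/2}\boldsymbol z$ with $\boldsymbol z\sim\mathcal N(\boldsymbol 0,\mathbb I_d)$, and let $R=\|\boldsymbol z\|$. Row $j$ of $\boldsymbol\Sigma^{1/2}$ has norm $\sigma_j$, so it equals $\sigma_j\boldsymbol a_j^{\mathrm T}$ for a unit vector $\boldsymbol a_j$. Thus $y_j>0$ if and only if $\boldsymbol a_j^{\mathrm T}\boldsymbol z>r_j$.

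Fix $i$ with $r_{i-1}<r_i$, and let $E_i=\{r_{i-1}<R\le r_i\}$. If $E_i$ occurs and $y_j>0$, then
$$
\frac{r_j}{r_i}\;\le\;\frac{r_j}{R}\;<\;\frac{\boldsymbol a_j^{\mathrm T}\boldsymbol z}{R}\;\le\;1,\tag{A.2}
$$
where the first step uses $r_j\ge0$ and the last is the Cauchy–Schwarz inequality. In particular $r_j<r_i$, so $j<i$. Boole's inequality and Proposition 1 now give
$$
\mathbb P(\boldsymbol y\npreceq\boldsymbol 0\mid E_i)\le\sum_{j=1}^{i-1}\mathbb P\Big(\frac{\boldsymbol a_j^{\mathrm T}\boldsymbol z}{R}>\frac{r_j}{r_i}\;\Big|\;E_i\Big)=\sum_{j=1}^{i-1}p_d\Big(\frac{r_j}{r_i}\Big).
$$
For $i=1$ the sums are empty, so the proposition is not needed when $d=1$. The events $E_i$ are disjoint and probabilities are non-negative. Summing over these $i$ therefore yields
$$
1-\beta_{\mathrm R}\ge\sum_i\mathbb P(E_i)\,\mathbb P(\boldsymbol y\preceq\boldsymbol 0\mid E_i)\ge\sum_i\mathbb P(E_i)\max\Big[0,\;1-\sum_{j=1}^{i-1}p_d\Big(\frac{r_j}{r_i}\Big)\Big].
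$$
Since $\mathbb P(E_i)=\Psi_d(r_{i-1})-\Psi_d(r_i)$, this is Eq. (1). ∎

**Proof of Theorem 2.** The first inequality is Theorem 1. In Eq. (1), the term $i=1$ equals $1-\Psi_d(r_1)$ and the others are non-negative, so $\beta_{\mathrm T,d}\le\beta_{\mathrm T,1}$.

No diagonal entry of $\boldsymbol\Sigma$ exceeds its largest eigenvalue, so $\sigma_j\le\rho$ for all $j$. Hence $r_1\ge\min_j(-\bar y_j)/\rho$, which gives $\beta_{\mathrm T,1}\le\beta_{\mathrm T,\rho}$.

If $d=1$, the sum has a single term and $\sigma_1=\rho$, so both comparisons are equalities. Finally, $\gamma$ is increasing and $\gamma(\beta_{\mathrm R})=1$. ∎

**Proof of Theorem 3.** Since $\sigma_j\le\rho$, condition (a) implies condition (b). The latter means that $r_1\ge\Psi_d^{-1}(\beta)>0$. Then $\bar{\boldsymbol y}\preceq\boldsymbol 0$, and Theorem 2 gives $\beta_{\mathrm R}\le\Psi_d(r_1)\le\beta$. ∎
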